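# When Is the Bayesian Cut a Modularity Cut?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Modularity maximization is known to fit a block model in which all communities share one link density. The Bayesian Cut gives each community its own density. We ask whether it can therefore select partitions that modularity misses at every resolution. For two communities, we prove that the most likely cut of positive modularity always maximizes generalized modularity at some resolution below one. It is thus at least as balanced as the optimal normalized cut and at most as balanced as the optimal modularity cut. At the default density gap, this carries over to the exact posterior mode in two settings. The first is large link weights, provided the most likely cut obeys the model's density constraint. The second is large regular graphs with symmetric priors, provided the mode's cut fraction and modularity stay away from zero. The equivalence fails with three or more communities, and it fails without the constraint. For any number of communities, we show that the exact posterior is log-convex in the assignments when the similarities are positive semidefinite, the prior rates are small and there is no degree correction.

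**Index Terms**—Bayesian Cut, modularity, normalized cut, degree-corrected stochastic block model, quasi-convexity, incomplete gamma function.

## 1 Introduction

Graphs are commonly partitioned either by optimizing a cut criterion or by fitting a statistical model. The Bayesian Cut (BC) of Taborsky, Vermue, Korzepa and Mørup [1] takes the second route. It starts from the degree-corrected stochastic block model (dc-SBM) [2], requires each community to be denser than the links between communities, and integrates out the parameters. It was proposed as an alternative to criteria such as generalized modularity [3] and the normalized cut [4].

Several links between the two approaches are known. Newman [5] showed that generalized modularity is the log-likelihood of the planted partition model, in which all communities have the same density (see also [6]). This has been extended to multilayer networks [7], and its limitations are discussed in [8]. General block models have been written as modularities with a separate weight and resolution for each pair of blocks [9]. For two groups, modularity, the normalized cut and the planted partition likelihood have a common spectral relaxation [10]. The normalized cut also marks the lowest resolution at which modularity splits a graph [11]. To our knowledge, no equivalence with a single resolution is known once the communities have different densities.

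Separate densities are what distinguish the BC from the planted partition model. Yet the two-community experiments in [1] found nearly the same solution landscapes for the BC and for modularity. This suggests a question: *can the separate densities ever select a partition that modularity misses at every resolution?*

For two assortative communities and the likelihood criterion, we show that they cannot (Theorem 2.1 and Corollary 2.2). The separate densities only change the resolution, and the new value differs from Newman's. Theorem 2.3 transfers this to the exact posterior for large weights and for large regular graphs, under the conditions given in the abstract. Section 4 shows that the answer reverses with three communities or without the constraint. For positive semidefinite similarities with small prior rates and no degree correction, Theorem 2.4 gives a different convexity that holds for any number of communities.

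**TABLE 1: Notation.**

| Notation | Meaning | Definition |
|---|---|---|
| $d_i$ | Degree of node $i$ | $\sum_j A_{ij}$ |
| $n_c,N_c,D_c$ | Nodes, links and total degree of group $c$ | |
| $N_{out}$ | Links between groups | $N-\sum_c N_c$ |
| $n_{out}^2$ | Entries between groups | $n^2-\sum_c n_c^2$ |
| $v_c,\ p_c$ | Volume and link fractions | $D_c/2N,\ N_c/N$ |
| $x$ | Fraction of links cut | $N_{out}/N$ |
| $y$ | Balance | $1-\sum_c v_c^2$ |

## 2 Method

Let $G$ be an undirected multigraph with $n$ nodes, none isolated, $N$ links and adjacency matrix $A$. A self-link counts twice in $A_{ii}$ and in $d_i$. For $z\in\{1,\dots,C\}^n$, with empty groups allowed, the likelihood of [1] is

$$P(G|\phi,\eta,z)=\frac1{Z_G}\,\eta_{out}^{N_{out}}e^{-\eta_{out}n_{out}^2/2}\prod_c\eta_c^{N_c}e^{-\eta_cn_c^2/2}\prod_i(n_{z_i}\phi_i)^{d_i},\tag{1}$$

where $Z_G$ depends only on $G$. The prior on $z$ is uniform, and within each group $\phi$ has a symmetric Dirichlet prior with parameter $\gamma$. The densities $\eta$ have gamma priors with shapes $\alpha_c,\alpha_{out}$ and rates $\beta_c,\beta_{out}$, conditioned on

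$$\eta_c\ge\eta_{out}\quad\text{for all }c.\tag{2}$$

This is the default gap $b_c=1$ of [1], which we use throughout. All hyperparameters are fixed and positive. A MAP partition maximizes the marginal $p(G,z)$.

Modularity at resolution $\lambda$ is

$$Q_\lambda(z)=\sum_c(p_c-\lambda v_c^2)=1-\lambda+\lambda y-x .$$

### 2.1 Two communities

A *cut* is an assignment with $C=2$. Then $y=2v_1v_2$ and $p_c=v_c-x/2$, and the normalized cut cost is $x/(2y)$. We call a cut *assortative* if $Q_1=y-x>0$. Put

$$\omega_c=p_c/v_c^2,\qquad \omega_0=x/y .$$

Up to a constant, the unconstrained maximum of the logarithm of (1) is $NI(z)$, where [2]

$$I=p_1\log\omega_1+p_2\log\omega_2+x\log\omega_0 .$$

This depends only on $(x,y)$. A *most likely assortative cut* maximizes $I$ among assortative cuts.

For fixed parameters, the planted partition log-likelihood is affine in $(x,y)$, which gives the equivalence in [5]. That argument does not extend to $I$, which is not even convex: on the line $x=0$ it is strictly concave in $y$. We show instead that its level curves are convex.

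For $0<x<y$, label the groups so that $v_1\le v_2$, and define

$$k=\frac12\log\frac{\omega_1\omega_2}{\omega_0^2},\qquad h=\frac12\log\frac{\omega_1}{\omega_2},\qquad \lambda(z)=\frac xy\cdot\frac{\sinh k}{k}\cdot\frac h{\sinh h}.\tag{3}$$

The last factor is $1$ when $h=0$.

**Theorem 2.1.** *Let $z$ be a cut with $0<x<y$, and let $\lambda=\lambda(z)$. Then $x/y<\lambda<1$. Every cut $z'$ with $Q_\lambda(z')\ge Q_\lambda(z)$ and $(x',y')\ne(x,y)$ is assortative and satisfies $I(z')>I(z)$.*

*Proof.* See Appendix 6.1. □

**Corollary 2.2.** *Every most likely assortative cut maximizes $Q_\lambda$ over all cuts, for some $\lambda\in(x/y,1)$. For every minimizer of the normalized cut and every cut maximizing $Q_1$,*

$$y_{NC}\le y\le y_{Mod},\qquad x_{NC}\le x\le x_{Mod}.\tag{4}$$

*Proof.* If $x>0$, the first claim follows from Theorem 2.1. If $x=0$, take $\lambda=1/N$. Cuts with $x'>0$ then have $\lambda y'-x'<0$. On cuts with $x'=0$, $I$ is the entropy of $(v_1,v_2)$, which increases with $y'$.

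Now let $(x,y)$ and $(x',y')$ be optimal at resolutions $0\le\lambda<\lambda'$. Then $\lambda(y'-y)\le x'-x\le\lambda'(y'-y)$, so $y'\ge y$ and $x'\ge x$. An optimal normalized cut maximizes $Q_{\lambda_0}$ at $\lambda_0=x_{NC}/y_{NC}$, as noted in [11]. Since $\lambda_0\le x/y<\lambda<1$, (4) follows. □

### 2.2 The exact posterior at large scale

The BC also involves the priors and the constraint (2). Call a cut *admissible* if its empirical densities $2N_c/n_c^2$ and $N_{out}/(n_1n_2)$ satisfy (2). An assortative cut has $\omega_c>1$. It is therefore admissible whenever the mean degrees of its two sides differ by a factor of at most $y/x$, and in particular on every regular graph.

Similarities are turned into counts in [1] by multiplying them by 100. Part (a) below concerns large multipliers of this kind.

**Theorem 2.3.** *Let $C=2$. In each of the following cases, the MAP cut maximizes $Q_\lambda$ over all cuts for some $\lambda\in(x/y,1)$ and satisfies (4).*

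*(a) $G$ has a most likely assortative cut that is admissible, and the MAP cut is computed from $tA$ for an integer $t\ge t_0$. Here $t_0$ depends on $G$ and the hyperparameters.*

*(b) $G$ is regular with $n\ge n_0$ nodes, $\alpha_1=\alpha_2$, $\beta_1=\beta_2$, and the MAP cut has $x\ge\varepsilon$ and $Q_1\ge\varepsilon$. Here $n_0$ depends only on $\varepsilon>0$ and the hyperparameters.*

*Proof.* See Appendix 6.2. □

In both cases the conclusion is exact optimality, with no error term.

### 2.3 Any number of communities

For positive semidefinite $A$, the normalized cut is concave in the assignments, which underlies its optimization by kernel $k$-means [12], [13]. Related convexity questions have been studied for Bayesian mixtures [14] and for mutual information clustering [15]. The marginalizing integral of [1] has a property of the same kind.

Let $\mathcal U$ be the set of row-stochastic $n\times C$ matrices whose columns $u_c$ have sums $n_c\ge1$. Remove the degree correction by setting $n_{z_i}\phi_i=1$. Then $p(G,\cdot)$ extends to $\mathcal U$ through $N_c=u_c^\top Au_c/2$.

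**Theorem 2.4.** *Let $A$ be positive semidefinite with entries in $[0,M]$. Suppose that $\beta_c\le\min\{1/10,\ \alpha_c/(3M)\}$ for every $c$. Then, without degree correction, $\log p(G,U)$ is convex on $\mathcal U$ for every $C$.*

*Proof.* See Appendix 6.3. □

The default $\alpha_c=\beta_c=0.01$ of [1] does not meet this condition, but a smaller rate $\beta_c$ does.

## 3 Inference

### 3.1 Ascent through modularity

Start from a cut with $0<x<y$, compute $\lambda(z)$, and run any two-way modularity optimizer at that resolution. By Theorem 2.1, every gain in modularity strictly increases $I$ and keeps the cut assortative, however many nodes move. The step can be repeated while $x>0$. It also follows that, for any set of allowed moves, a local maximum of $I$ among assortative cuts with $x>0$ is a local maximum of $Q_{\lambda(z)}$.

A global maximum is found by tracing the piecewise linear function $\max_zQ_\lambda(z)$ on $(0,1)$, as in [16], and evaluating $I$ once per piece. This requires an exact modularity solver, and two-way modularity maximization is NP-hard [17].

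### 3.2 Simultaneous reassignment

Under the assumptions of Theorem 2.4, the gradient of $\log p$ at a partition with no empty group has entries

$$s_{ic}=\mathbb E\Big[\log\frac{\eta_c}{\eta_{out}}\,\Big|\,G,z\Big]\sum_{j:z_j=c}A_{ij}-n_c\,\mathbb E[\eta_c-\eta_{out}\mid G,z].$$

A convex function lies above its tangent planes. Hence all nodes can move at once to groups maximizing $s_{ic}$ without lowering the exact posterior, provided no group becomes empty.

## 4 Results and Discussion

### 4.1 Synthetic networks

The examples below use weights $tA$ with $t$ large. The MAP partition then maximizes $J$, the constrained maximum log-likelihood per link, measured relative to the one-group partition (Appendix 6.2). Let

$$A_1=\begin{pmatrix}32&8&0\\8&18&14\\0&14&66\end{pmatrix},\quad A_2=\begin{pmatrix}0&1&9\\1&4&5\\9&5&6\end{pmatrix},\quad A_3=\begin{pmatrix}14&8&18\\8&2&10\\18&10&32\end{pmatrix}.$$

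Write $P_i=(x,y)$ for the cut that isolates node $i$. The one-group partition is $O=(0,0)$.

**The resolution differs from Newman's.** For $A_1$, the points are $(0.1,0.375)$, $(0.275,0.375)$ and $(0.175,0.5)$, with $I\approx0.254$, $0.033$ and $0.229$. The first is admissible, so the BC selects it. Modularity prefers $P_3$ to $P_1$ once $\lambda>0.6$. At $P_1$, formula (3) gives $0.469$, whereas the resolution estimate of [5] gives $0.696$.

**The constraint is needed.** For $A_2$, the points are $(0.5,0.375)$, $(0.3,0.375)$ and $(0.7,0.5)$, with $I\approx0.085$, $0.019$ and $0.082$. The only assortative cut is $P_2$, and it is admissible. Without (2), the model selects $P_1=\frac19P_2+\frac23P_3+\frac29O$. This point is interior to a triangle of other cuts, so it neither maximizes nor minimizes $Q_\lambda$ for any real $\lambda$.

**Admissibility is needed.** For $A_3$, the points are $(\frac{13}{30},\frac49)$, $(\frac3{10},\frac5{18})$ and $(\frac7{15},\frac12)$. The first is assortative with equal mean degrees, so $J>0$. The second is not assortative, so $J\le0$. The third has within densities 32 and 8 and between density 14. The constraint pools the last two at 11, which gives $J\approx0.0022-0.0276<0$. The BC therefore selects $P_1$. But $P_1$ has the same $y$ as $\frac89P_3+\frac19O$ and a larger $x$, so it maximizes no $Q_\lambda$.

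**Two communities are needed.** Take six nodes with 27, 19, 17, 12, 12 and 12 self-links and no other links, and let $C=3$. The BC minimizes $\sum_cN_c\log N_c$. The group containing the first node has 27, 39 or at least 44 links. In the first two cases, the best partitions are as follows.

| $(N_1,N_2,N_3)$ | $\sum N_c\log N_c$ | $\sum N_c^2$ |
|---|---|---|
| $(27,36,36)$ | 347.001 | **3321** |
| $(39,31,29)$ | **346.984** | 3323 |

In the third case, convexity gives $\sum N_c\log N_c>348$. The BC selects the second row, while $Q_\lambda$ prefers the first for every $\lambda>0$. For $C>3$, add $C-3$ nodes with 100 self-links each. By strict convexity, each of them forms its own group at the optimum.

### 4.2 Comparison with the reported experiments

The social networks in [1] are irregular and unweighted, so Theorem 2.3 does not apply to them directly. At the level of the likelihood, our results match two observations made there. Section 3.1 relates the local optima of the model to those of modularity, and (4) shows that the optimum is never less balanced than the normalized cut. On the HIV-1 network, the BC was more balanced than the spectral modularity solution. This does not conflict with (4), because that solution was far from maximizing modularity.

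## 5 Conclusion

With two assortative communities, separate link densities change which modularity cut is most likely, but the optimum remains a modularity cut. The exact Bayesian Cut inherits this under the conditions of Theorem 2.3. From three communities on, it can select partitions that no positive resolution yields. We have not treated density gaps $b_c<1$ or an inferred $\gamma$.

## References

[1] P. Taborsky, L. Vermue, M. Korzepa, and M. Mørup, "The Bayesian Cut," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2021, doi:10.1109/TPAMI.2020.2994396.

[2] B. Karrer and M. E. J. Newman, "Stochastic blockmodels and community structure in networks," *Phys. Rev. E*, vol. 83, 016107, 2011.

[3] J. Reichardt and S. Bornholdt, "Statistical mechanics of community detection," *Phys. Rev. E*, vol. 74, 016110, 2006.

[4] J. Shi and J. Malik, "Normalized cuts and image segmentation," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 22, pp. 888–905, 2000.

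[5] M. E. J. Newman, "Equivalence between modularity optimization and maximum likelihood methods for community detection," *Phys. Rev. E*, vol. 94, 052315, 2016.

[6] P. Zhang and C. Moore, "Scalable detection of statistically significant communities and hierarchies, using message-passing for modularity," arXiv:1403.5787.

[7] A. R. Pamfil, S. D. Howison, R. Lambiotte, and M. A. Porter, "Relating modularity maximization and stochastic block models in multilayer networks," arXiv:1804.01964.

[8] L. Zhang and T. P. Peixoto, "Statistical inference of assortative community structures," *Phys. Rev. Research*, vol. 2, 043271, 2020.

[9] R. Arthur, "Constraints on meso-scale structure in complex networks," arXiv:2407.10100.

[10] M. E. J. Newman, "Spectral methods for community detection and graph partitioning," *Phys. Rev. E*, vol. 88, 042822, 2013.

[11] N. Veldt, D. F. Gleich, and A. Wirth, "A correlation clustering framework for community detection," in *Proc. WWW*, 2018.

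[12] I. S. Dhillon, Y. Guan, and B. Kulis, "Weighted graph cuts without eigenvectors: a multilevel approach," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 29, pp. 1944–1957, 2007.

[13] M. Tang, D. Marin, I. Ben Ayed, and Y. Boykov, "Kernel cuts: MRF meets kernel & spectral clustering," arXiv:1506.07439.

[14] Ł. Rajkowski and J. Noble, "A note on the geometry of the MAP partition in conjugate exponential Bayesian mixture models," arXiv:1902.01141.

[15] B. C. Geiger and R. A. Amjad, "Hard clusters maximize mutual information," arXiv:1608.04872.

[16] W. H. Weir, S. Emmons, R. Gibson, D. Taylor, and P. J. Mucha, "Post-processing partitions to identify domains of modularity optimization," *Algorithms*, vol. 10, 93, 2017.

[17] U. Brandes et al., "On modularity clustering," *IEEE Trans. Knowl. Data Eng.*, vol. 20, pp. 172–188, 2008.

[18] L. Zhu, "On Wilker-type inequalities," *Math. Inequal. Appl.*, vol. 10, pp. 727–731, 2007.

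## 6 Appendix

### 6.1 Proof of Theorem 2.1

**Lemma 6.1.** *For $0<h<k$,*

$$(\cosh k-\cosh h)\Big(\cosh k+\frac h{\sinh h}\Big)\ge\Big(1-\frac{h^2}{k^2}\Big)\sinh^2k .$$

*Proof.* Put $\chi(s)=(\cosh s-1)/s^2$, $w=\chi(h)-\frac12$, $\delta=1-h/\sinh h$ and $K=\cosh k+1$. Comparing power series gives

$$\frac{\cosh k-\cosh h}{k^2-h^2}\ge\chi(k)+w .$$

Since $\chi(k)K=\sinh^2k/k^2$, it suffices to prove $w(K-\delta)\ge\delta\chi(k)$.

With $s=h/2$, we have

$$\chi(h)(2-\delta)=\frac12\Big[\frac{\sinh^2s}{s^2}+\frac{\tanh s}s\Big]\ge1 .$$

This is the hyperbolic Wilker inequality [18]. It follows from $\sinh^2s\ge s^2+s^4/3$ and $\tanh s\ge s-s^3/3$. Hence $w(2-\delta)\ge\delta/2$. As $K\ge2$,

$$w(K-\delta)\ge w(2-\delta)K/2\ge\delta K/4\ge\delta\chi(k).$$

The last step uses $\chi(k)/K=\tanh^2(k/2)/k^2\le1/4$. □

We prove the theorem for all real points with $0<x<y\le\frac12$, $x'\ge0$ and $0\le y'\le\frac12$.

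**Step 1: identities.** Let $m=v_2-v_1=\sqrt{1-2y}$, $\rho=1-\omega_0$ and $g=\sqrt{\omega_1\omega_2}$. Then

$$\omega_1=1+\rho\frac{v_2}{v_1},\qquad\omega_2=1+\rho\frac{v_1}{v_2},\qquad g^2=\omega_0^2+\frac{2\rho}y .$$

In particular $\omega_1\ge\omega_2>\omega_0$, so $0\le h<k$. From $e^k=g/\omega_0$, $e^h=\omega_1/g$ and $\omega_c-\omega_0=\rho/v_c$, we obtain

$$\sinh k=\frac\rho{gx},\qquad\sinh h=\frac{\rho m}{gy},\qquad\cosh k-\cosh h=\frac{(\omega_1-\omega_0)(\omega_2-\omega_0)}{2g\omega_0}=\rho\sinh k.\tag{5}$$

Set $\tau=h/k$ and $\sigma=\sinh h/\sinh k$. By (3) and (5), $\sigma=m\omega_0$ and $\tau=m\lambda$.

**Step 2: the range of $\lambda$.** Since $\sinh s/s$ is increasing, $\lambda>x/y$. By (5), $\omega_0\sinh k=\cosh h-e^{-k}$. Thus $\lambda<1$ is equivalent to $\cosh h-e^{-k}<k\sinh h/h$. The two sides agree at $k=h$, and the right side grows faster in $k$.

**Step 3: level curves.** Differentiating $I$ and using $2p_c+x=2v_c$ gives

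$$dI=-k\,dx-h\,dm .$$

For fixed $y$, the function $I$ thus decreases strictly in $x$, from the entropy $H(y)$ of $(v_1,v_2)$ at $x=0$ to zero at $x=y$. The function $H$ is strictly increasing. The level set through our point is therefore the graph of a continuous function $x=X(y)$ on an interval $[y_0,\frac12]$, with $X(y_0)=0$ and $X$ smooth in the interior.

Let a dot denote $d/dm$ along this curve. Then $\dot x=-\tau$, $\dot y=-m$, $\dot p_1=(\tau-1)/2$ and $\dot p_2=(\tau+1)/2$. Hence $X'=\tau/m=\lambda$, which extends continuously to $y=\frac12$. Differentiating again gives $X''=E/(km^2)$, where $E=\tau\dot k-\dot h+h/m$. Since

$$k=\tfrac12\log\frac{4p_1p_2}{x^2},\qquad h=\tfrac12\log\frac{p_1v_2^2}{p_2v_1^2},$$

we find

$$E=\frac{(1-\tau)^2}{4p_1}+\frac{(1+\tau)^2}{4p_2}+\frac{\tau^2}x-\frac1y+\frac hm .$$

**Step 4: curvature.** We have $4p_1p_2=g^2y^2$, $p_1+p_2=1-x$, $p_2-p_1=m$ and $g^2y=\omega_0x+2\rho$. Together with (5), these give

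$$g^2xyE=(1+\rho)\tau^2-2\sigma\tau+\omega_0(1-2\rho-2x+\rho x)+\frac{\rho^2h}{\sinh k\,\sinh h}.$$

Since $\sigma^2=(1-2y)\omega_0^2$ and $\coth k=1+\omega_0^2y/\rho$, the third term equals $\sigma^2-\rho+\rho^2\coth k$. Therefore

$$g^2xyE=(\tau-\sigma)^2+\rho\left[\rho\,\frac{\cosh k+h/\sinh h}{\sinh k}-(1-\tau^2)\right].$$

By the last identity in (5) and Lemma 6.1, the bracket is nonnegative. Hence

$$X''\ge\frac{(\lambda-x/y)^2}{k\,g^2xy}>0.\tag{6}$$

**Step 5: conclusion.** Suppose $\lambda y'-x'\ge\lambda y-x$. The right side is positive by Step 2, so $x'<\lambda y'<y'$.

The point $(x',y')$ lies on or below the tangent of $X$ at $y$. By strict convexity this tangent is negative at $y_0$, and it has positive slope. As $x'\ge0$, we get $y'>y_0$. Strict convexity then gives $x'<X(y')$ unless $(x',y')=(x,y)$. Since $I$ decreases in $x$, it follows that $I(x',y')>I(x,y)$. □

### 6.2 Proof of Theorem 2.3

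In both cases, (4) follows from the first conclusion as in Corollary 2.2.

**(a)** For any $C$, let $J(z)$ be the supremum of $N^{-1}\log P(G|\phi,\eta,z)$ over $\phi$ and over $\eta$ satisfying (2), minus its value for the one-group partition. Up to a factor independent of $z$, the marginal for $tA$ is the prior mean of the $t$-th power of (1). The likelihood is bounded and continuous, so the $t$-th root of this mean tends to its supremum on the support of the prior. There are finitely many partitions. For large $t$, every MAP partition therefore maximizes $J$.

Let $C=2$ with both groups nonempty. The optimal weights are $\phi_i=d_i/D_{z_i}$. Substitute $w_c=n_c^2\eta_c/(2Nv_c^2)$ and $w_0=n_1n_2\eta_{out}/(Ny)$, and use $p_c=v_c^2+(y-x)/2$. The quantity maximized in $J$ becomes

$$\sum_{c=1}^2v_c^2(\log w_c-w_c+1)+y(\log w_0-w_0+1)+\frac{y-x}2\log\frac{w_1w_2}{w_0^2}.$$

Its unconstrained maximum is $I$, attained at the empirical densities. Thus $J\le I$, with equality for admissible cuts. Constraint (2) implies $w_1w_2\ge w_0^2$, so $J\le0$ when $x\ge y$.

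By hypothesis, $\max J$ is therefore the largest value of $I$ on assortative cuts, which is positive. Every maximizer of $J$ is then a most likely assortative cut, and Corollary 2.2 applies.

**(b)** On a regular graph $n_c=nv_c$. Use the index $0$ for "out", and put $p_0=x$, $q_0=y$, $q_c=v_c^2$, $\mu_j=Np_j+\alpha_j$ and $B_j=n^2q_j/2+\beta_j$. Integrating (1) gives

$$p(G,z)\propto\Pi\prod_{j=0}^2\frac{\Gamma(\mu_j)}{B_j^{\mu_j}}\prod_{c=1}^2\frac{\Gamma(\gamma nv_c)\,v_c^{2Nv_c}}{\Gamma((\gamma n+2N)v_c)}.$$

Here $\Pi$ is the probability of (2) for independent $\mathrm{Gamma}(\mu_j,B_j)$ variables. This formula defines $F=N^{-1}\log p+\text{const}$ for real $x$ and signed $m=v_2-v_1$. The symmetry of the priors makes $F$ even in $m$.

Fix $\delta>0$ and let $n\to\infty$, so that $N\ge n/2\to\infty$. For a suitable constant in $F$, the following hold uniformly in the degree:

1. $F\to I$ uniformly on $\{x\ge0,\ y-x\ge\delta\}$.
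2. On the part where $x\ge\delta$, the convergence holds with four derivatives in $(x,m)$.

For the factors other than $\Pi$, this is Stirling's formula and its differentiated forms, with error $O(N^{-1}\log N+n^{-2})$. Terms linear in $p_j$ or $v_c$ sum to constants, and the terms $v_c\log v_c$ cancel in the last product.

For $\Pi$, we have $\omega_c\ge1$ and $\omega_0\le1-2\delta$, so gamma tail bounds give $1-\Pi\le e^{-aN}$ for some $a>0$ and all large $n$. A derivative of $1-\Pi$ is the integral, over the failure event, of a derivative of the gamma density. When $x\ge\delta$, the ratio of that derivative to the density has second moment polynomial in $N$. By Cauchy–Schwarz, the derivatives of $\Pi$ tend to zero.

An even function $R$ of $m$ satisfies $\partial_yR=-\int_0^1R_{mm}(x,sm)\,ds$. Applying this twice shows that $I$ is $C^2$ in $(x,y)$ up to $y=\frac12$, and that claim 2 gives $C^2$ convergence in $(x,y)$.

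Suppose the theorem fails along a sequence of graphs with $n\to\infty$. Pass to a subsequence on which the MAP points $P_n$ converge to a point $P$, which has $x\ge\varepsilon$ and $y-x\ge\varepsilon$. Put $\lambda_n=-F_y(P_n)/F_x(P_n)$. Then $\lambda_n\to\lambda(P)$, so eventually $\lambda_n\in(x_n/y_n,1)$. There are thus cuts $P_n'$ with strictly larger $Q_{\lambda_n}$, and we may assume $P_n'\to P'$.

If $P'\ne P$, Appendix 6.1 shows that $P'$ is assortative and $I(P')>I(P)$. Claim 1 then gives $F(P_n')>F(P_n)$ for large $n$, a contradiction.

If $P'=P$, let $\Delta_n=P_n'-P_n$. Since $F_x(P_n)<0$ and $F(P_n')\le F(P_n)$, Taylor's theorem gives

$$0<\nabla F(P_n)\cdot\Delta_n\le-\tfrac12\Delta_n^\top\nabla^2F(\xi_n)\Delta_n,\qquad\xi_n\to P .$$

Any limit direction $e$ of $\Delta_n$ therefore satisfies $\nabla I(P)\cdot e=0$ and $e^\top\nabla^2I(P)e\le0$. The first condition makes $e$ parallel to $(\lambda,1)$. Differentiating $I(X(y),y)$ twice shows that the Hessian form at $(\lambda,1)$ equals $kX''$. This is positive by (6), whose lower bound stays positive at $y=\frac12$. This is again a contradiction. □

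### 6.3 Proof of Theorem 2.4

Let $\Phi(\mu,s)=e^ss^{-\mu}\Gamma(\mu,s)=\int_1^\infty t^{\mu-1}e^{-s(t-1)}dt$.

**Lemma 6.2.** *Let $\eta>0$ and $0<\beta\le\min\{1/10,\alpha/(3M)\}$. Then*

$$f(a,\nu)=\log\Phi\big(a^2+\alpha,\ \eta(\nu^2/2+\beta)\big)$$

*is convex on $\Omega=\{\nu\ge1,\ a^2\le M\nu^2/2\}$.*

*Proof.* Write $\mu$ and $s$ for the two arguments of $\Phi$, and put $\kappa=\nu+2\beta/\nu$. The identity $s\,\partial_s\log\Phi=s-\mu-1/\Phi$ gives

$$-f_\nu=L(a,\nu,f):=\frac2\kappa\big(a^2+\alpha+e^{-f}\big)-\eta\nu .$$

We first show that $L$ is jointly convex on $\Omega\times\mathbb R$. Let $r=2\beta/\nu^2\le1/5$, so that $\kappa'=1-r$ and $\kappa\kappa''=2r(1+r)$. Then $\kappa\kappa''\le\kappa'^2$, so $\log\kappa$ is concave and $e^{-f}/\kappa$ is convex. The function $(a^2+\alpha)/\kappa$ has a positive second derivative in $a$, and its Hessian determinant is

$$4\kappa^{-4}\big[\alpha(1-3r)-a^2r(1+r)\big]\ge4\kappa^{-4}\big[\tfrac25\alpha-\tfrac65\beta M\big]\ge0 .$$

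Now let $w$ be the second derivative of $f$ in a fixed direction. Differentiating the equation twice in that direction gives $-w_\nu\ge L_fw$. Moreover, $L_f=-2e^{-f}/\kappa=\partial_\nu\log\Gamma(\mu,s)$. Hence $w\,\Gamma(\mu,s)$ is nonincreasing in $\nu$, and increasing $\nu$ does not leave $\Omega$.

By the integral formula for $\Phi$, $w$ is a mean plus a variance of polynomials in $\nu$, $t$ and $\log t$. The moments of $t$ decrease with $s$, so $w$ grows at most polynomially in $\nu$. Thus $w\,\Gamma(\mu,s)\to0$ as $\nu\to\infty$, and therefore $w\ge0$. □

Substituting $\eta_c=t_c\eta_{out}$ with $t_c\ge1$ in the marginal gives

$$p(G,U)=\int_0^\infty W(\eta)\prod_c\Phi\big(N_c+\alpha_c,\ \eta(n_c^2/2+\beta_c)\big)\,d\eta,$$

where $W>0$ does not depend on $U$. The function $f$ in Lemma 6.2 is nondecreasing in $a\ge0$. Also $\sqrt{N_c}$ is a seminorm of $u_c$, $n_c$ is linear in $u_c$, and $(\sqrt{N_c},n_c)\in\Omega$. Each factor is therefore log-convex in $U$. By Hölder's inequality, so is the integral. □
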